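# MEMORY AND MULTICALIBRATION IN DEEP REGRESSION ENSEMBLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a deep regression ensemble (DRE), the gradient-free network of Didisheim, Kelly and Malamud, only the first layer sees the inputs. Every later layer receives nothing but ridge forecasts of one label. We ask what such a network can still learn once these forecasts agree. We show that the inputs survive in the small disagreement between forecasts, and that gains in fit renew this disagreement. With polynomial width, and hyperparameters that depend only on the size of the data and an accuracy $\varepsilon$, the inputs remain linearly decodable for as long as the fit improves. When it stops improving, within $O(\varepsilon^{-2})$ layers, the output is $\varepsilon$-multicalibrated with respect to linear functions. No model for the data is assumed. As a consequence, DRE learns a bounded single neuron with unknown monotone Lipschitz activation in polynomial time, under every input distribution that satisfies two moment bounds.

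***Keywords*** Deep learning · Random features · Ensembles · Multicalibration

## 1 Introduction

Training a network one layer at a time is cheap, but a layer optimized without regard to its successors may discard information that they need. The usual protection is a skip connection, which hands the raw inputs or an earlier representation to later layers.

Deep regression ensembles (DRE), introduced by Didisheim, Kelly and Malamud [1], have no such protection. A DRE layer runs $K$ ridge regressions of the label, each on its own block of $P$ random features [2], and passes on only the fitted values. The experiments in [1] show that this network competes with networks trained by gradient descent. It does so even on data generated by a single neuron, where one random feature regression provably does poorly [3, 4]. The theory in [1] covers a single linear layer.

In this paper, we ask how such a network can benefit from depth. Accurate forecasts of the same label are nearly equal, so the first layer appears to reduce a $d$-dimensional input to one number. For a monotone neuron with Gaussian inputs one number can suffice, because the best linear predictor points along the neuron's weights. For other input distributions this fails (Section 4.3.4). Later layers must then consult inputs that they no longer see.

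We show that they can. The forecasts scatter around their consensus with variance of order at most $1/P$ in each direction, and this scatter is a random linear encoding of the inputs. A non-linear block can read the encoding and use it to regress the label on the inputs within each level set of the consensus.

The difficulty is that the encoding fades. One layer can shrink its variance by a further factor of order $P$, which suggests that the width must grow exponentially with depth. Our main technical result is that learning reverses this loss. When one block finds a better forecast, the next layer needs large coefficients to extract it from among $K$ inputs. These same coefficients magnify the scatter. We prove that the gain offsets the loss at every depth, for as long as the fit improves.

It follows that DRE stops improving only when it is *multicalibrated*: its residual is nearly uncorrelated with every linear function of the inputs, even conditionally on its own forecast. This holds on every data set, for finite ReLU networks, with all layers trained on the same sample. For fixed accuracy, blocks have $O(d)$ features, layers have $O(d^2)$ blocks, and $O(d^2\log d)$ observations give the same guarantee out of sample. One architecture works for all data, which is a precise form of the "architecture universality" observed in [1].

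## 2 Related Literature

Our analysis connects three literatures. The first studies how neural networks improve on kernels. Most guarantees assume a specific input distribution, usually Gaussian.[^1] Barzilai [7] recently obtained a distribution-free separation for a class of Boolean formulas, using a gradient step on the hidden layer. Deep layer-wise methods such as [8, 9] rely on residual connections. To our knowledge, ours is the first distribution-free guarantee for learning a non-linear target with a deep network whose layers transmit only least-squares forecasts of the label.

The second concerns multicalibration [10], which we use in the smooth form of [11] and which is closely tied to minimizing many losses at once [12]. A violation of multicalibration always allows the squared error to be reduced. This fact underlies the boosting algorithm of [13] and the recent analyses [14, 15], and we borrow it for the last step of our proof. Those algorithms give each round access to the raw inputs. For neural networks, [16] derives multicalibration from near-global loss minimization. We need neither. The functions in our Proposition 4 are known to be learnable by dedicated algorithms [17, 18], and the route from multicalibration to single-index models appears in [19]. Those algorithms have far better rates than ours. What is new is that DRE achieves these guarantees although it reads its inputs once.

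Finally, [20, 21] study networks of regressions that pass on predictions. There, agents throughout the network observe raw features, and the benchmark is the best linear predictor. For a single sketched regression, the shape of the fluctuations is known in the proportional limit [22, 23]. Our Proposition 1 is a two-sided, finite-size version of this fact, in a form that can be iterated.

[^1]: See, for example, [5, 6] and the discussion in [7].

## 3 Methodology

The training sample is $(x_i,y_i)$, $i=1,\dots,n$, with $x_i\in\mathbb R^d$. We identify a function with its values on the sample and write
$$\langle u,v\rangle=\frac1n\sum_i u_iv_i,\qquad \|v\|^2=\langle v,v\rangle,\qquad \mathcal L(v)=\|y-v\|^2 .$$
The operator $v\otimes v$ maps $a$ to $\langle v,a\rangle v$. The Euclidean norm of a coefficient vector is $|w|$.

### 3.1 Structure of a Layer

We recall the layer of [1], with one ridge penalty $\lambda$. Given inputs $u_1,\dots,u_N$, put $U\omega=N^{-1/2}\sum_j\omega_ju_j$. Block $k=1,\dots,K$ draws $P$ independent features
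$$z_p=\mathrm{ReLU}(\sqrt{\gamma_k}\,U\omega_p+b_p),\qquad \omega_p\sim N(0,I),\quad b_p\sim \mathrm{Unif}(-1,1),$$
and computes the ridge forecast
$$\hat y_k=S(S+\lambda)^{-1}y,\qquad S=\sum_p z_p\otimes z_p .$$
The inputs of the next layer are the normalized forecasts $\hat y_k/\|\hat y_k\|$, with $0/0=0$. The inputs of the first layer are the $d$ coordinates of $x$.

### 3.2 Hyperparameters and Depth

Fix an integer $T$ larger than a suitable absolute constant, and set
$$\delta=1/T,\quad \kappa=\delta^{21},\quad \eta=\kappa^4,\quad D=d+2T,\quad P=D/\eta^2,\quad K=P^2/\kappa .$$
The network has $M=2T-1$ layers. In each of them, block $K$ has variance $\gamma_K=1$. The other blocks are nearly linear, with
$$\gamma_k=\gamma:=\frac{\eta^2}{(KPM)^2Dn}.$$
Layer $m$ has penalty $\lambda_m=\gamma P\mu_m/2$, where
$$\mu_1=1/d,\qquad \mu_{2t}=1,\qquad \mu_{2t+1}=\kappa^2/P^2\qquad(t\ge1).$$

The *consensus* and the *disagreement* of a layer are
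$$h=\frac1{K-1}\sum_{k<K}\hat y_k,\qquad \Sigma=\frac1{K-1}\sum_{k<K}(\hat y_k-h)\otimes(\hat y_k-h).$$
Let $h_t$ be the consensus of layer $2t-1$, let $h_0=1$, and let $\pi_t$ be the projection of $y$ on $\mathrm{span}(1,h_t)$. We stop at
$$\tau=\min\{t\ge1:\ \mathcal L(h_t)>\mathcal L(\pi_{t-1})-\delta\}. \tag{1}$$
The output $F$ is the final ridge regression of $y$ on the $K$ normalized forecasts of layer $2\tau-1$, with penalty $\lambda_*=K\eta$, clipped to the label range $[1,2]$.

### 3.3 Comments

Every weight is either random or a ridge coefficient, and training takes $\mathrm{poly}(n,d,T)$ arithmetic operations. All variances and penalties are at least inverse polynomial.

Our tuning differs from the experiments in [1], where every block has variance of order one and every layer uses the same grid of penalties. Our proofs do not cover that tuning. The exponents of $T$ are very large, and we have not tried to optimize them.

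## 4 Theoretical Results

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

### 4.1 Data and Calibration Error

Our in-sample results need only a choice of units.

**Assumption 1** *We have $y_i\in[1,2]$ and $\frac1n\sum_ix_ix_i^\top\preceq I$.*

Then $\mathcal L(\pi_0)\le1/4$. For $1\le t<\tau$ we have $\mathcal L(\pi_t)\le\mathcal L(h_t)\le\mathcal L(\pi_{t-1})-\delta$, so $\tau\le T$. Out of sample we use the following.

**Assumption 2** *The observations are i.i.d., with $y\in[1,2]$, $E[xx^\top]\preceq I/2$ and $E|x|^4\le d^2$. The sample size satisfies $n\ge T^{C_0}d^2\log(2d)$ for a sufficiently large absolute constant $C_0$.*

For a predictor $F$ with values in $[1,2]$, the multicalibration error is
$$MC(F)=\sup_{\psi,v}\big|E[(y-F(x))\,\psi(F(x))\,v(x)]\big| . \tag{2}$$
Here $\psi:[1,2]\to[-1,1]$ is 1-Lipschitz, and $v(x)=w_0+w^\top x$ with $w_0^2+|w|^2\le1$. We write $MC_n$ for the same quantity on the training sample.

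### 4.2 The Price of a Function

To measure what a layer's inputs remember, define
$$G=\frac1N\sum_ju_j\otimes u_j,\qquad A=G+\frac{1\otimes1}{3\gamma},\qquad V=\mathrm{range}\,A .$$
The *price* $|v|_A$ of a function $v$ is the size of the weights needed to decode it:
$$|v|_A^2=\min\{|w|^2+3\gamma w_0^2:\ v=w_0+Uw\}.$$
This equals $\langle v,A^{-1}v\rangle$ on $V$ and is infinite elsewhere. The flat ridge fit of a layer with parameter $\mu$ is
$$f=A(A+\mu)^{-1}y=\arg\min_vJ(v),\qquad J(v)=\mathcal L(v)+\mu|v|_A^2 .$$

### 4.3 Main Results

#### 4.3.1 Disagreement Within a Layer

**Proposition 1 (Disagreement)** *Let Assumption 1 hold. Fix a layer, condition on its inputs, and suppose $\dim V\le D$. With probability at least $1-\delta^2$, all $k<K$ satisfy $\|\hat y_k-f\|\le C\eta$ and $|\hat y_k|_A\le2|f|_A$, and*
$$c\,\frac{|f|_A^2}{P}\,\mu^2A(A+\mu)^{-2}\ \preceq\ \Sigma\ \preceq\ C\,\frac{|f|_A^2}{P}\,\mu^2A(A+\mu)^{-2}. \tag{3}$$

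Thus the blocks disagree in every direction of $V$, including directions unrelated to the label. The variance of a faint direction is multiplied by about $|f|_A^2/P$. A cheap fit makes the layer forget, and an expensive fit makes it amplify.

#### 4.3.2 Memory Across Layers

Let $A_t$ be the operator $A$ formed from the outputs of layer $2t-1$.

**Proposition 2 (Memory)** *Let Assumption 1 hold. With probability at least $1-2\delta$, for every $1\le t<\tau$ and every $v=w^\top x$ with $|w|\le1$,*
$$c\sqrt P\ \mathrm{dist}\big(v,\mathrm{span}(1,h_t)\big)\ \le\ |v|_{A_t}\ \le\ \kappa^{-3}\sqrt P .$$

The lower bound shows that a price of order $\sqrt P$ is already incurred in the first layer. The upper bound shows that the price does not compound.

#### 4.3.3 Multicalibration

The following is our main result.

**Proposition 3 (Multicalibration)** *(i) Under Assumption 1, $MC_n(F)\le C/\sqrt T$ with probability at least $1-3/T$.*

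*(ii) Under Assumption 2, $MC(F)\le C/\sqrt T$ with probability at least $1-C/T$.*

To see the idea, note that near consensus a feature of block $K$ is approximately
$$\mathrm{ReLU}(\xi h+b)+\mathbf 1\{\xi h+b>0\}\cdot(\text{a small random element of }V),$$
with $\xi$ a Gaussian scalar. By Proposition 2, such features can express the corrections $\psi(h)v$ that (2) tests for.

#### 4.3.4 Learning a Single Neuron

Following the nested halfspace functions of [17], call $f^*:\mathbb R^d\to[1,2]$ *$\Lambda$-nested*, for $\Lambda\ge1$, if for each $r\in[1,2]$ there is an affine $v_r$ with gradient of norm at most $\Lambda$ such that
$$(f^*-r)^2\le(f^*-r)\,v_r . \tag{4}$$
A neuron $\sigma(w^\top x)$ is $\Lambda$-nested if $|w|\le1$ and $\sigma:\mathbb R\to[1,2]$ is non-decreasing and $\Lambda$-Lipschitz. Indeed, take $v_r=\Lambda(w^\top x-s)$ if $\sigma(s)=r$, and $v_r=\pm1$ if $r$ is not a value of $\sigma$.

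**Proposition 4 (Distribution-Free Learning)** *Let Assumption 2 hold, and suppose that $f^*(x)=E[y|x]$ is $\Lambda$-nested. With probability at least $1-C/T$,*
$$E[(F(x)-f^*(x))^2]\le C\Lambda T^{-1/18}.$$

Rescaling the best linear predictor by a non-linear function cannot achieve this. Before changing units, let $x$ be uniform on $\pm(1,0),\pm(1,1),\pm(7,2)$, and let $y$ be the first coordinate clipped to $[-1,1]$. The best linear predictor is $3/5$ times the *second* coordinate. It does not separate $(1,0)$ from $(-1,0)$, so every function of it has squared error at least $1/3$.

## 5 Conclusions

The sampling noise of an ensemble is usually something to average away. In DRE it carries the inputs from layer to layer, and learning keeps it from dying out. As a result, a stack of myopic ridge regressions reaches multicalibration on arbitrary data. Whether the same holds when all blocks are strongly non-linear, and whether $O(d)$ observations suffice, remain open.

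## A Proofs

We write $v^\circ=v-\langle v,1\rangle$ and $\bar y=\langle y,1\rangle$. Under Assumption 1, $\|y\|\le2$ and $\|y^\circ\|\le1/2$. Every layer has $\mu\le1$ and $\mathrm{tr}\,G\le1$, so $\langle a,Aa\rangle\le\|a\|^2$ for $a\perp1$. Also $|1|_A\le\sqrt{3\gamma}$.

By duality, $|v|_A$ is the smallest constant such that $|\langle a,v\rangle|\le|v|_A\langle a,Aa\rangle^{1/2}$ for all $a$. Call $A$ *$\ell$-thin around $h$* if $\langle a,Aa\rangle\le\ell\|a\|^2$ for all $a\perp1,h$. In that case, taking $a$ to be the component of $v$ orthogonal to $1$ and $h$ gives
$$\mathrm{dist}(v,\mathrm{span}(1,h))\le\sqrt\ell\,|v|_A . \tag{5}$$

Put $B=A^{1/2}(A+\mu)^{-1}$. Then $\|By\|=|f|_A$ and $\|B\|\le1/(2\sqrt\mu)$, so
$$\theta:=\mu|f|_A^2\le1 .$$
On $V$ we have $B^{-1}=A^{1/2}+\mu A^{-1/2}$. Moreover, $A^{1/2}(y-f)=\mu By$. Hence, for $v\in V$,
$$|\langle y,v\rangle|\le|f|_A\big(\langle v,Av\rangle^{1/2}+\mu|v|_A\big),\qquad|\langle y-f,v\rangle|\le\sqrt\mu\,|v|_A . \tag{6}$$

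**Proof of Proposition 1.** A feature of a block $k<K$ agrees on the sample with
$$z=\mathbf 1\{b>0\}(\sqrt\gamma\,U\omega+b) \tag{7}$$
unless $|b|\le\sqrt{\gamma n}\,\|U\omega\|$. This happens for some feature with probability at most $KP\sqrt{\gamma n}\le\eta$. We may therefore work with the i.i.d. features (7).

We have $E[z\otimes z]=\gamma A/2$. The vector $\zeta=(\gamma A/2)^{-1/2}z$ is thus isotropic on $V$. For a unit $a\in V$,
$$\langle a,\zeta\rangle=\mathbf 1\{b>0\}(s_1Z+s_2b),\qquad s_1^2+s_2^2/3=2, \tag{8}$$
with $Z$ standard normal and independent of $b$. In particular, $\zeta$ is sub-Gaussian with an absolute constant.

Let $\Delta=P^{-1}\sum_p\zeta_p\otimes\zeta_p-I$ on $V$. Random signs center the $\zeta_p$ without changing $\Delta$, so [24, Theorem 4.6.1] gives
$$\Pr\big(\|\Delta\|>C\max(s,s^2)\big)\le2e^{-r^2},\qquad s=(\sqrt D+r)/\sqrt P . \tag{9}$$
Hence $\|\Delta\|\le C\eta$ in all blocks, except with probability $2Ke^{-D}\le\delta^3$. The last inequality holds because $K$ is at most a fixed power of $D\ge2T$.

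Put $Q=A(A+\mu)^{-1}$ and $\beta=By/\|By\|$. Since $2S/(\gamma P)=A+A^{1/2}\Delta A^{1/2}$, the Woodbury identity gives
$$\hat y_k=f+\mu|f|_A\,B\,X(\Delta),\qquad X(\Delta)=\Delta(I+Q\Delta)^{-1}\beta . \tag{10}$$
As $\|X(\Delta)\|\le2\|\Delta\|$, we get $\|\hat y_k-f\|\le C\eta$ and $|\hat y_k-f|_A\le C\eta|f|_A$. To prove (3), it remains to show that the sample covariance of $X$ across blocks lies between $cI/P$ and $CI/P$.

*The linear term.* For a unit $a\in V$, we have $\mathrm{Var}\langle a,\Delta\beta\rangle=P^{-1}\mathrm{Var}(\langle a,\zeta\rangle\langle\beta,\zeta\rangle)\le C/P$. The product vanishes with probability at least $1/2$, so its variance is at least half its second moment. Given $b>0$, each factor has a density bounded by $C$, by (8). Both factors therefore exceed $c$ in absolute value with probability at least $c$. Thus
$$c/P\le\mathrm{Var}\langle a,\Delta\beta\rangle\le C/P . \tag{11}$$

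*The remainder.* For a small absolute constant $c_1$, let $Y(\Delta)=X(\Delta)-\Delta\beta$ if $\|\Delta\|\le c_1$, and $Y(\Delta)=0$ otherwise. Remove one feature and put $\Delta'=\Delta-\zeta\otimes\zeta/P$. If $\|\Delta\|,\|\Delta'\|\le c_1$, then
$$X(\Delta)-X(\Delta')=(I+\Delta'Q)^{-1}(\Delta-\Delta')(I+Q\Delta)^{-1}\beta .$$
By the Sherman–Morrison formula,
$$P\,\langle a,Y(\Delta)-Y(\Delta')\rangle=\frac{\langle a',\zeta\rangle\langle\beta',\zeta\rangle}{1+\chi}-\langle a,\zeta\rangle\langle\beta,\zeta\rangle ,$$
where $a'=(I+Q\Delta')^{-1}a$, $\beta'=(I+Q\Delta')^{-1}\beta$ and $|\chi|\le2\|\zeta\|^2/P\le4c_1$. The vectors $a',\beta'$ are independent of $\zeta$ and lie within $2c_1$ of $a,\beta$. The right side therefore has second moment at most $Cc_1^2$ on this event. The complementary event has probability at most $Ce^{-cP}$ by (9), and $Y$ is bounded. The Efron–Stein inequality gives
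$$\mathrm{Var}\langle a,Y\rangle\le Cc_1^2/P+CPe^{-cP}.$$
For $c_1$ small, (11) now shows that $\tilde X=\Delta\beta+Y$ has covariance between $cI/P$ and $CI/P$.

Finally, $E\|\tilde X\|^4\le C\eta^4$ by (9). The sample covariance of $K-1$ copies therefore has mean squared Frobenius error at most $C\eta^4/K\le C\eta^4/P^2$. By Markov's inequality, it satisfies the same two-sided bounds except with probability $C\eta^4$. Since $\tilde X=X$ when $\|\Delta\|\le C\eta$, the proof is complete. $\square$

We next translate Proposition 1 into statements about the following layer.

**Lemma 1** *Let $u_k^+$ be the normalized outputs of a layer, let $A^+$ be their operator, and let $g=\hat y_K$. On the event of Proposition 1:*

*(a) $\frac12\le\|h\|\le2$, $\|h-f\|\le C\eta$, $|h|_A\le2|f|_A$, and $\frac1K\sum_k\big\|u_k^+-h/\|h\|\big\|^2\le C\eta^2$.*

*(b) $|h|_{A^+}\le C$, $|h^\circ|_{A^+}\le C$, and $|g|_{A^+}\le2\sqrt K$.*

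*(c) $A^+$ is $C(\theta+\kappa)/P$-thin around $h$. For $a\perp1,h$ we also have*
$$\langle a,A^+a\rangle\le C|f|_A^2\langle a,Aa\rangle/P+\|a\|^2/K .$$

*(d) For $v\in V$,*
$$|v|_{A^+}\le\frac{C\sqrt P}{|f|_A}\Big(|v|_A+\mu^{-1}\langle v,Av\rangle^{1/2}\Big).$$

**Proof of Lemma 1.** All ridge forecasts have norm at most $2$. By (6), $\langle f,1\rangle\ge1-\sqrt{3\gamma}$, so $h$ and the $\hat y_k$, $k<K$, have norm at least $1/2$. This gives (a), since block $K$ contributes at most $4/K\le\eta^2$ to the average. It also gives
$$\frac{h\otimes h+\Sigma}{8}+\frac{g\otimes g}{4K}\ \preceq\ G^+\ \preceq\ 4(h\otimes h+\Sigma)+\frac IK .$$
The lower bound yields (b). Combined with (3), it yields $|v|_{A^+}\le C\sqrt P\,\|B^{-1}v\|/(\mu|f|_A)$, and hence (d). The upper bound yields (c), because $\mu^2B^2\preceq\mu I/4$ and $\mu^2B^2\preceq A$. $\square$

**Proof of Proposition 2.** On the event of Proposition 1, only block $K$ can leave $V$. By induction, $\dim V\le d+m\le D$ in layer $m$, and the event holds in all layers with probability at least $1-2\delta$. We work on this event. The lower bound follows from (5) and Lemma 1(c).

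For the upper bound, let $\theta_t$ be the value of $\theta$ in layer $2t-1$, and put
$$R_t=P^{-1/2}\sup_{|w|\le1}|w^\top x|_{A_t}.$$
Below, $v=w^\top x$ with $|w|\le1$, so $\|v\|\le1$. Since $\|y-\pi_{t-1}\|\le1/2$, rule (1) implies
$$\|y-h_t\|\le\|y-\pi_{t-1}\|-\delta\qquad(1\le t<\tau). \tag{12}$$

*Step 1: the first layer.* Suppose $\tau>1$. Here $G\preceq I/d$ and $|v|_A\le\sqrt d$. By (12), $h_1$ is at distance at least $\delta$ from the constants. So (5) and Lemma 1(a) give $|f|_A\ge\delta\sqrt d/2$. Lemma 1(d), applied to $v^\circ$, gives $R_1\le C/\delta$.

*Step 2: an even layer.* Let $1\le t<\tau$. Write $A=A_t$, $h=h_t$ and $\ell=(\theta_t+\kappa)/P\le\eta^2$. Let $f'$ and $h'$ be the flat fit and consensus of layer $2t$, and let $A'$ be the operator of its outputs.

From $\mathcal L(h)\le\mathcal L(\bar y)-\delta$ we get $2\langle y^\circ,h^\circ\rangle\ge\|h^\circ\|^2+\delta$. Therefore
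$$\langle y^\circ,h^\circ\rangle\ge\delta/2,\qquad\|h^\circ\|\ge\delta,\qquad\pi_t=\bar y+s_1h^\circ\ \text{ with }\ \tfrac12\le s_1\le1/\delta . \tag{13}$$
Applying (6) to $h^\circ$ with $\mu=1$ gives $c\delta\le|f'|_A\le1$. Lemma 1(d), applied to $v^\circ$, then gives
$$|v|_{A'}\le CP(R_t+1)/\delta . \tag{14}$$

Next, $\mathcal L(f')\le J(\bar y+sh^\circ)\le\mathcal L(\bar y)-s\delta+Cs^2+C\gamma$ for $s\ge0$. Taking $s=c\delta$ yields $\mathcal L(h')\le\mathcal L(\bar y)-c\delta^2$. As in (13),
$$\langle y^\circ,h'^\circ\rangle\ge c\delta^2,\qquad\|h'^\circ\|\ge c\delta^2 . \tag{15}$$
Since $A$ is $C\ell$-thin around $h$ and $|h'|_A\le2$, (5) and (15) give
$$h'^\circ=s_2h^\circ+e,\qquad\|e\|\le C\sqrt\ell,\qquad s_2\ge c\delta^2 . \tag{16}$$

Let $a\perp1,h'$. By (13) and (16), the component of $a$ along $h^\circ$ has norm at most $C\delta^{-3}\sqrt\ell\,\|a\|$. The rest of $a$ is orthogonal to $1$ and $h$. Hence $\langle a,Aa\rangle\le C\delta^{-6}\ell\|a\|^2$. By Lemma 1(c) and $1/K=\kappa/P^2$,
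$$A'\text{ is }C\delta^{-6}(\theta_t+\kappa)P^{-2}\text{-thin around }h'. \tag{17}$$

*Step 3: progress is expensive.* Suppose also that $t+1<\tau$. Let $f''$ and $h''=h_{t+1}$ belong to layer $2t+1$, where $\mu=\kappa^2/P^2$.

The projection of $h''$ on $\mathrm{span}(1,h')$ has norm at most $2$. By (15) and (16), it lies within $C\delta^{-2}\eta\le\delta/2$ of $\mathrm{span}(1,h)$. By (12), $h''$ is at distance at least $\delta$ from $\mathrm{span}(1,h)$. So $\mathrm{dist}(h'',\mathrm{span}(1,h'))\ge\delta/2$. Now (5), (17) and Lemma 1(a) give
$$\frac{|f''|_{A'}}P=\frac{\sqrt{\theta_{t+1}}}\kappa\ \ge\ \frac{c\,\delta^4}{\sqrt{\theta_t+\kappa}} . \tag{18}$$

*Step 4: an odd layer.* By (6), (15) and Lemma 1(b),
$$\langle h'',h'^\circ\rangle\ge\langle y,h'^\circ\rangle-C\sqrt\mu-C\eta\ge c\delta^2 .$$
We can therefore write $v=s_3+s_4h''+v_1$, with $v_1\perp1,h'$ and $|s_3|,|s_4|,\|v_1\|\le C\delta^{-2}$. The first two terms have price at most $C\delta^{-2}$ under $A_{t+1}$. For the third, the bounds $|h''|_{A'}\le2P/\kappa$ and (17) give
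$$|v_1|_{A'}\le|v|_{A'}+C\delta^{-2}P/\kappa,\qquad\mu^{-1}\langle v_1,A'v_1\rangle^{1/2}\le C\delta^{-5}P/\kappa^2 .$$
Combining Lemma 1(d), (14) and (18), we obtain
$$R_{t+1}\le\rho_{t+1}\big(R_t+\delta^{-4}\kappa^{-2}\big),\qquad\rho_{t+1}:=\frac{C\kappa}{\delta\sqrt{\theta_{t+1}}}\le C\delta^{-5}\sqrt{\theta_t+\kappa}. \tag{19}$$

*Step 5: two consecutive factors contract.* Each $\rho_t$ is at most $C\delta^{-5}$. Let $t\ge2$ and $t+1<\tau$. If $\theta_t\le\kappa$, then $\rho_{t+1}\le C\delta^{-5}\sqrt\kappa$. If $\theta_t>\kappa$, then $\rho_t\le C\sqrt\kappa/\delta$ by definition. In either case,
$$\rho_t\rho_{t+1}\le C\delta^{-10}\sqrt\kappa=C\sqrt\delta\le1/2 .$$
Any product of $j$ consecutive factors is thus at most $C\delta^{-5}2^{-\lfloor j/2\rfloor}$. Iterating (19) gives $R_t\le C\delta^{-9}\kappa^{-2}\le\kappa^{-3}$. $\square$

We need two lemmas about block $K$ of an even layer. By Lemma 1(a), we may assume that its inputs, with average $\bar u$, satisfy $\frac1K\sum_k\|u_k-\bar u\|^2\le C\eta^2$. A fresh feature of this block is
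$$z=\mathrm{ReLU}(\xi\bar u+U'\omega+b),\qquad\xi=K^{-1/2}\sum_k\omega_k,\qquad U'\omega=K^{-1/2}\sum_k\omega_k(u_k-\bar u).$$
Here $\xi\sim N(0,1)$, $b$ and $U'\omega$ are independent, and $E\|U'\omega\|^4\le C\eta^4$. A *weight* is a function $\alpha(\omega,b)$ that vanishes for $|\xi|>1$. We write $\|\alpha\|_4=(E\alpha^4)^{1/4}$.

**Lemma 2** *With probability at least $1-\delta^2$, the forecast $g$ of this block satisfies, for all weights $\alpha$,*
$$\mathcal L(g)\le\mathcal L(E[\alpha z])+C\delta^{-2}\eta\,\|\alpha\|_4/\sqrt P .$$

The factor $\eta$ improves on the usual Monte Carlo rate. It is what allows $P$ features to read a signal whose price exceeds $\sqrt P$.

**Proof of Lemma 2.** Let $S_j=\sum_{p\le j}z_p\otimes z_p$, $r_j=\lambda(S_j+\lambda)^{-1}y$ and $\Phi_j=\langle y,r_j\rangle$. Then $\Phi_j$ is the minimal ridge objective on $j$ features. It is non-increasing, and $\|r_j\|^2\le\Phi_j\le4$. By the Sherman–Morrison formula,
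$$\Phi_j-\Phi_{j+1}=\frac{\langle r_j,z_{j+1}\rangle^2}{\Gamma_j(z_{j+1})},\qquad\Gamma_j(z)=\lambda+\lambda\langle z,(S_j+\lambda)^{-1}z\rangle .$$
Fix a deterministic $j\in[P/2,P)$ with $E[\Phi_j-\Phi_{j+1}]\le C/P$.

The second term of $\Gamma_j(z)$ is the minimal ridge objective for the target $z$. Hence $\Gamma_j(z)\le2\lambda+\|z-z_p\|^2$ for each $p\le j$. Choose $p$ so that $(\xi_p,b_p)$ is nearest to $(\xi,b)$, at distance $\varrho$. Then
$$\|z-z_p\|\le2\varrho+\|U'\omega\|+\|U'\omega_p\| ,$$
and the choice of $p$ is independent of all the vectors $U'\omega_1,\dots,U'\omega_j$. For $|\xi|\le1$, we have $\Pr(\varrho>s)\le e^{-cPs^2}$ when $s\le1$, and $\varrho\le3+|\xi_1|$. So $E[\varrho^4\mathbf 1_{|\xi|\le1}]\le C/P^2$. Since $\lambda\le\eta^2$, it follows that $E[\Gamma_j(z)^2\mathbf 1_{|\xi|\le1}]\le C\eta^4$.

For $v=E_z[\alpha z]$, Hölder's inequality gives $|\langle r_j,v\rangle|\le\|\alpha\|_4H$, where
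$$H=\Big(E_z\frac{\langle r_j,z\rangle^2}{\Gamma_j(z)}\Big)^{1/2}\Big(E_z\,\Gamma_j(z)^2\mathbf 1_{|\xi|\le1}\Big)^{1/4}.$$
The variable $H$ does not depend on $\alpha$, and $E[H]\le C\eta/\sqrt P$. Finally,
$$\Phi_j=\langle r_j,y-v\rangle+\langle r_j,v\rangle\le\tfrac12\Phi_j+\tfrac12\mathcal L(v)+\|\alpha\|_4H .$$
Since $\mathcal L(g)\le\Phi_P\le\Phi_j$, Markov's inequality completes the proof. $\square$

**Lemma 3** *Let $\varphi:\mathbb R\to[-2,2]$ be $(2/\delta)$-Lipschitz and constant on each half-line outside $[-5,5]$. There is a vector $\varphi^\sharp$ with entries in $[-2,2]$ and $\|\varphi^\sharp-\varphi(\bar u)\|\le3\delta$, such that for every $v\in V$ the entrywise product $\varphi^\sharp v$ equals $E[\alpha z]$ for a weight with*
$$\|\alpha\|_4\le C\delta^{-3}(\|v\|+|v|_A).$$

**Proof of Lemma 3.** Let $\tilde\varphi$ be $\varphi$ mollified at scale $\delta^2$. Then $|\tilde\varphi-\varphi|\le2\delta$, $|\tilde\varphi'|\le2/\delta$ and $|\tilde\varphi''|\le C\delta^{-3}$, and $\tilde\varphi'$ is supported in $[-6,6]$.

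Fix a smooth $q_1(\xi)\ge0$ supported in $[\frac1{20},\frac1{10}]$, and a smooth even $q_0(\xi,b)$ supported in $[-\frac12,\frac12]^2$, each with expectation one. Define
$$q(\xi,b)=\frac{2q_1(\xi)}\xi\,\tilde\varphi'(-b/\xi)+2\varphi(-\infty)\,q_0(\xi,b).$$
This function vanishes unless $|\xi|\le1$ and $|b|\le0.6$. It and its first derivatives are bounded by $C\delta^{-3}$. Integrating the first term over $b$, and using the symmetry $(\omega,b)\mapsto(-\omega,-b)$ in the second, we get
$$\varphi^\sharp:=E\big[q\,\mathbf 1\{U\omega+b>0\}\big]=E\big[q_1(\xi)\,\tilde\varphi(\bar u+U'\omega/\xi)\big].$$
Thus $\varphi^\sharp$ has entries in $[-2,2]$, and $\|\varphi^\sharp-\varphi(\bar u)\|\le2\delta+C\eta/\delta\le3\delta$.

Write $v=w_0+Uw$ with $|w|\le|v|_A$, so that $|w_0|\le\|v\|+|v|_A$. Set
$$\alpha=(w^\top\omega)\,q-\Big(K^{-1/2}\sum_kw_k\Big)\partial_\xi q-w_0\,\partial_bq .$$
Gaussian integration by parts in $\omega$ and ordinary integration by parts in $b$ give $E[\alpha z]=(Uw+w_0)\varphi^\sharp$. The bound on $\|\alpha\|_4$ follows from the bounds on $q$. $\square$

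**Proof of Proposition 3(i).** We work on the event of Proposition 2 and the events of Lemma 2 for all even layers. Together they have probability at least $1-3\delta$. Put $t=\tau-1$ and $\pi=\pi_t$, and let $\bar\pi$ be $\pi$ clipped to $[1,2]$. Let $J$ and $f$ belong to layer $2\tau-1$. We claim that:

(I) For all $\psi,v$ as in (2) and all $|s|\le1$,
$$J(f)\le\mathcal L(\bar\pi)-2s\langle y-\bar\pi,\psi(\bar\pi)v\rangle+Cs^2+C\delta .$$

(II) There is a $\pi'$ with $\|\pi'-\pi\|\le\delta$ and $J(\pi')\le\mathcal L(\pi)+C\delta$.

If $t=0$, these follow by evaluating $J$ at $\bar y+s\psi(\bar y)v$ and at $\pi'=\bar y$, using $\mu=1/d$.

Let $t\ge1$, so that Step 2 above applies. For (II), take $\pi'=\bar y+(s_1/s_2)h'^\circ$. By (13) and (16), $\|\pi'-\pi\|\le C\delta^{-3}\eta$. By Lemma 1(b), $\mu|\pi'|_{A'}^2\le C\mu\delta^{-6}\le\delta$.

For (I), let $\bar u$ be the average input of layer $2t$. Define
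$$\varphi_1(r)=\mathrm{clip}\big(\bar y+s_1\|h_t\|(r-\langle\bar u,1\rangle)\big),\qquad\varphi_2=\psi\circ\varphi_1 .$$
The slope $s_1\|h_t\|$ lies in $[1/4,2/\delta]$, so Lemma 3 applies to both functions. By Lemma 1(a), $\|\varphi_1(\bar u)-\bar\pi\|\le C\eta/\delta$. Hence $\varphi_1^\sharp$ and $\varphi_2^\sharp$ have bounded entries and lie within $C\delta$ of $\bar\pi$ and $\psi(\bar\pi)$. Expanding the square shows that $\mathcal L(\varphi_1^\sharp+s\varphi_2^\sharp v)$ is at most the right side of (I).

By Proposition 2 and Lemma 3, the function $\varphi_1^\sharp+s\varphi_2^\sharp v$ has a weight with $\|\alpha\|_4\le C\delta^{-3}\kappa^{-3}\sqrt P$. By Lemma 2, the forecast $g$ of block $K$ in layer $2t$ exceeds its loss by at most $C\delta^{-5}\kappa^{-3}\eta\le\delta$. By Lemma 1(b),
$$J(f)\le J(g)\le\mathcal L(g)+4\mu K=\mathcal L(g)+4\kappa .$$
This proves (I).

The stopping rule gives
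$$J(f)\ge\mathcal L(h_\tau)-C\eta\ge\mathcal L(\pi)-2\delta\ge\mathcal L(\bar\pi)-2\delta .$$
Taking $s=\pm\sqrt\delta$ in (I) yields $MC_n(\bar\pi)\le C\sqrt\delta$. Since $f$ minimizes $J$, (II) yields $\|f-\pi'\|^2\le J(\pi')-J(f)\le C\delta$. So $\|h_\tau-\pi\|\le C\sqrt\delta$.

Now let $G$ and $\bar u$ refer to the outputs of layer $2\tau-1$. Before clipping, $F$ equals $G(G+\eta)^{-1}y$. Lemma 1(a) gives $\|G-\bar u\otimes\bar u\|\le C\eta^2$. By the resolvent identity, $G(G+\eta)^{-1}y$ is therefore within $C\eta$ of
$$\frac{\langle\bar u,y\rangle}{\|\bar u\|^2+\eta}\,\bar u .$$
Since $\bar u$ is within $C\sqrt\delta$ of $\pi/\|\pi\|$, and $\langle\pi,y\rangle=\|\pi\|^2$, we conclude that $\|F-\bar\pi\|\le C\sqrt\delta$. The map $r\mapsto(y-r)\psi(r)$ is 2-Lipschitz and $\|v\|\le2$. Hence
$$MC_n(F)\le MC_n(\bar\pi)+4\|F-\bar\pi\|\le C\sqrt\delta .\qquad\square$$

**Proof of Proposition 3(ii).** The sample second moment matrix has mean squared Frobenius error at most $d^2/n$. So Assumption 1 holds except with probability $\delta$, and part (i) applies.

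Let $\tilde F$ be the trained network with each feature of the blocks $k<K$ replaced by (7). On the event of part (i), the two networks agree on the sample. In the modified network, each layer's outputs are linear functions of
$$\phi(x)=(1,x,\tilde g_1(x),\dots,\tilde g_M(x))\in\mathbb R^D ,$$
where $\tilde g_m$ is the forecast of block $K$ in layer $m$. Each $\tilde g_m$ combines $P$ ReLUs of linear functions of the earlier coordinates. Thus $\tilde F$ belongs to a fixed class of ReLU networks with $W=O(MPD)$ weights and $O(M)$ layers. By [25], such a class has pseudo-dimension $O(MW\log W)\le T^Cd^2\log(2d)$.

We use the following standard bounds [26]. A $[0,1]$-valued class of pseudo-dimension $p$ has $L_1$ covering numbers at most $(C/s)^{Cp}$ at scale $s$, under every measure. If a $[0,1]$-valued class has covering numbers at most $\mathcal N$ at scale $cs$, its sample means are uniformly within $s$ of their expectations except with probability $C\mathcal Ne^{-cns^2}$.

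*The modified network generalizes.* Truncating $v$ at $\pm1/\delta$ changes the averages in (2) by at most $4\delta$, both in sample and in population. The truncated tests have pseudo-dimension at most $d+1$. The functions $\psi$ have sup-norm covering numbers at most $e^{C/s}$. Covering each factor of $(y-\tilde F)\psi(\tilde F)v$ separately shows that, for $C_0$ large,
$$MC(\tilde F)\le MC_n(\tilde F)+C\delta$$
except with probability $\delta$.

*The two networks agree on most new points.* The root mean square of the inputs to layer $m$ of the modified network is $|H_m\phi(x)|$ for some $D\times D$ matrix $H_m$. At sample points it is at most $\sqrt n$. Hence the set
$$\mathcal O=\{x:\ \max_m|H_m\phi(x)|_{\ell_1}>\sqrt{Dn}\}$$
contains no sample point. It is the positivity set of a ReLU network with $O(W)$ weights and $O(M)$ layers. By the same bounds, it has mass at most $\delta$, except with probability $\delta$.

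If $x\notin\mathcal O$ and $F(x)\ne\tilde F(x)$, then in some layer $m$ of the modified network we have $|H_m\phi(x)|\le\sqrt{Dn}$, and some feature of a block $k<K$ has $|b|\le\sqrt\gamma\,|(U\omega)(x)|$. Condition on a fresh $x$ and on the earlier layers. Each feature then does so with probability at most $\sqrt{\gamma Dn}$. Summing over features gives $KPM\sqrt{\gamma Dn}=\eta$. By Markov's inequality, such $x$ have mass at most $\delta$, except with probability $\eta/\delta$.

Therefore $E(F-\tilde F)^2\le2\delta$, and $MC(F)\le MC(\tilde F)+C\sqrt\delta\le C\sqrt\delta$. $\square$

**Proof of Proposition 4.** Let $r_j$ be a grid on $[1,2]$ with mesh $\nu$, where $1/\nu$ is an integer. Let $\psi_j$ be the corresponding tent functions. They sum to one and are $(1/\nu)$-Lipschitz.

Put $v_j=v_{r_j}$, unless its intercept exceeds $\Lambda\nu^{-2/3}$ in absolute value. In that case, let $v_j$ be the sign of the intercept. Since $|f^*-r_j|\le1$, inequality (4) then remains valid wherever $v_{r_j}$ has this sign. By Chebyshev's inequality, the exceptional set has mass at most $\nu^{4/3}$, and there (4) fails by at most $2$. Summing over $j$ and using $E[y|x]=f^*$,
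$$\begin{aligned}E(f^*-F)^2&\le\sum_jE[\psi_j(F)(f^*-r_j)^2]+2\nu\\&\le\sum_jE[\psi_j(F)(y-F)v_j]+\sum_jE[\psi_j(F)(F-r_j)v_j]+C\nu^{1/3}.\end{aligned}$$
By (2), the first sum is at most $C\Lambda\nu^{-8/3}MC(F)$. By the Cauchy–Schwarz inequality, the second is at most
$$\nu\Big(\Lambda\nu^{-2/3}+\Lambda\sum_j\big(E\psi_j(F)\big)^{1/2}\Big)\le C\Lambda\nu^{1/3}.$$
Proposition 3(ii) gives $MC(F)\le CT^{-1/2}$. Taking $1/\nu=\lceil T^{1/6}\rceil$ proves the claim. $\square$
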